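# FROM KY FAN TO FRANK–WOLFE THEOREMS: EXISTENCE RESULTS FOR EQUILIBRIUM PROBLEMS THAT ARE POLYNOMIAL IN THEIR NONCOERCIVE VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sosa proved that a finite-dimensional Equilibrium Problem satisfying Ky Fan's continuity and covering assumptions is solvable if its recession set is trivial, or if it is pseudo-convex and weakly coercive. We prove a theorem that contains both results and applies to problems covered by neither. Compact sets are replaced by *Frank–Wolfe cells*, which may be unbounded. On a cell, the bifunction vanishes on the diagonal and has two parts. One is a general term in variables that stay bounded. The other is bounded below, acts on a polyhedron, and is built from a cubic or convex polynomial and a matrix that is positive semidefinite in the unbounded directions. We show that a cell containing a sequence of asymptotic solutions contains an exact solution. As an application, a Lagrangian with two possibly nonconvex cubic terms and a bilinear coupling has a saddle point on a product of polyhedra if and only if the minimax equality holds with a finite value. This fails for quartic terms and for cubic couplings.

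**Keywords:** Equilibrium Problems, recession sets, Frank–Wolfe Theorem, saddle points.

## 1 INTRODUCTION

Let $K\subset\mathbb R^n$ be nonempty and closed, and let $f:K\times K\to\mathbb R$. We study the Equilibrium Problem of Blum and Oettli [4]:

$$EP(f,K):\qquad\text{find }\bar x\in K\text{ such that }f(\bar x,y)\ge0\text{ for all }y\in K.$$

Its solutions are the common points of the sets $L(y)=\{x\in K:f(x,y)\ge0\}$. Ky Fan's Lemma [10] provides such a point if one of these sets is compact and the following assumptions hold.

**(f0)** $f(\cdot,y)$ is upper semi-continuous (usc) for every $y\in K$.

**(f1)** $K$ is convex, and $\max_i f(x,y_i)\ge0$ whenever $y_1,\dots,y_q\in K$ and $x\in co\{y_1,\dots,y_q\}$.

To dispense with compactness without assuming monotonicity, Sosa [21] used the recession set

$$RE(f)=\bigcap_{y\in K}L(y)^\infty$$

and two further assumptions.

**(f1')** $K$ is convex and, for every $x\in K$, $f(x,\cdot)$ is pseudo-convex and $f(x,x)\ge0$.

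**(F)** For every $x\in K$ of large enough norm there is $y\in K$ with $\|y\|<\|x\|$ and $f(x,y)\le0$.

His results are the following.

- **(S1)** Under (f0) and (f1), if $RE(f)=\{0\}$, the solution set is nonempty and compact [21, Theorem 4.8].
- **(S2)** Under (f0), (f1') and (F), there is a solution [21, Theorem 4.12].
- **(S3)** A quadratic Lagrangian has a saddle point on a product of polyhedra if and only if the minimax equality holds with a finite value [21, Theorem 4.15 and Corollary 4.16].

The closest general results that we know follow the pattern of (S1) or (S2). Fakhar, Hajisharifi and Soltani [9] allow normed spaces and weaker continuity, and replace (f1) by solvability of the truncated problems. They still require a set containing $RE(f)\setminus\{0\}$ to have no nonzero element. Flores-Bazán [11] and Iusem, Kassay and Sosa [15] allow nonzero recession directions under generalized convexity in $y$. Cotrina and García [6] impose the convexity on a regularization of $f$. Assumption (f1') cannot simply be weakened to (f1) in (S2), as Example 4.6 shows.

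For Minimization Problems, polynomial structure can replace both coerciveness and convexity. A polynomial that is bounded below on a polyhedron attains its infimum there if it is quadratic [12], cubic [1, 16] or convex [2]. Extensions to other feasible sets are given in [3, 8, 17, 18]. These theorems do not directly solve $EP(f,K)$, because the function to be minimized, $x\mapsto\sup_y(-f(x,y))$, is in general neither polynomial nor convex.

Our purpose is to make this structure a substitute for compactness in Ky Fan's argument. We define Frank–Wolfe cells (Definition 4.2) and prove three results.

1. If a sequence in a cell satisfies $\liminf_k f(x_k,y)\ge0$ for each $y$, then the cell contains a solution (Theorem 4.3). The sequence need not have a cluster point.
2. Assume (f0). Suppose that, near each nonzero direction of $RE(f)$, the distant candidate solutions at which pseudo-convexity or (F) fails lie in finitely many cells. Then $EP(f,K)$ is solvable if and only if arbitrarily large truncations of it are solvable. In particular it is solvable under (f1) (Theorem 4.4). This strictly extends (S1) and (S2).
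3. On a polyhedron, consider a mixed variational inequality with a cubic or convex polynomial term and a matrix that is positive semidefinite on the span of $K^\infty$. If it has uniform $\varepsilon$-solutions for every $\varepsilon>0$, it has a solution (Corollary 4.8; Theorem 4.7 also allows nonlinear operators). This extends (S3) to nonconvex cubic terms with a bilinear coupling (Corollary 4.10).

Section 2 collects the tools. Section 3 studies polynomial Minimization Problems under linear perturbations and contains most of the work. Section 4 treats Equilibrium Problems and saddle points, with examples that delimit the assumptions.

## 2 PRELIMINARIES

### 2.1 Concepts and notation

We write $co$, $aff$, $ri$ and $rbd$ for convex hull, affine hull, relative interior and relative boundary. The recession set $A^\infty$ consists of the limits of sequences $t_kx_k$ with $x_k\in A$ and $0<t_k\to0$. We put $\emptyset^\infty=\{0\}$.

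A polyhedron is a finite intersection of closed half-spaces. It is *pointed* if it contains no line. Its nonempty intersections with the closed orthants are pointed, and we call them its *pieces*.

We denote by $\mathcal A$ the finite-dimensional space of affine functions on $\mathbb R^m$, with any norm. The gradient of $a\in\mathcal A$ is $\nabla a$. A square matrix $M$, not necessarily symmetric, is *positive semidefinite on a subspace* if $\langle Mu,u\rangle\ge0$ there.

A function $h$ is *superlinear on* $G$ if $h(y)/\|y\|\to+\infty$ as $\|y\|\to\infty$ with $y\in G$. Following [15, 21], $h$ is *pseudo-convex* on a convex set $K$ if, for $y,y'\in K$, $0<t<1$ and $y_t=ty+(1-t)y'$, the inequality $h(y_t)\ge h(y)$ implies $h(y_t)\le h(y')$. Such functions are quasi-convex, so (f1') implies (f1).

### 2.2 Polyhedral and recession tools

The following facts are standard. See [14] for (T2) and [13, 19] for the others.

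**(T1)** Polyhedra are the convex sets generated by finitely many points and directions. Their sums, affine images and affine preimages are polyhedra. If $\Lambda$ is linear and $P$ is a nonempty polyhedron, then $(\Lambda P)^\infty=\Lambda(P^\infty)$. A polyhedron has finitely many faces, and their relative interiors partition it.

**(T2)** (Hoffman) If $P=\{y:s_i(y)\le0,\ i=1,\dots,q\}\neq\emptyset$ with $s_i$ affine, then $dist(y,P)\le c\max_i\max\{s_i(y),0\}$ for some constant $c$.

Consequently, if $P,P'$ are polyhedra, $y_k\in P'$ and $dist(y_k,P)\to0$, then $P\cap P'\ne\emptyset$ and $dist(y_k,P\cap P')\to0$. Indeed, $P-P'$ is closed and so contains $0$, and the bound applies to the joint system.

**(T3)** (Farkas) An affine function that is nonnegative on a nonempty polyhedron $\{y:s_i(y)\ge0,\ i=1,\dots,q\}$ is a nonnegative combination of the $s_i$ and the constant $1$.

**(T4)** An unbounded, relatively open convex set contains a half-line.

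**(T5)** If $h$ is proper, convex and lower semi-continuous, then $\lim_{t\to+\infty}h(y+tu)/t$ is independent of $y\in dom(h)$. If this limit is $+\infty$ for all $u\ne0$, then $h$ is superlinear.

**(T6)** (Sandwich theorem) If $h_1$ is proper convex, $h_2$ is finite convex and $h_1+h_2\ge0$, then $h_1+\ell\ge0$ for some affine $\ell\le h_2$.

**(T7)** Let $\Gamma$ be finite and concave on $\mathbb R^m$. If $\bar p$ maximizes $\Gamma-\langle\cdot,\bar x\rangle$ on a convex set $D$, then $\Gamma$ has a supergradient $\bar y$ at $\bar p$ with $\langle p-\bar p,\bar x-\bar y\rangle\ge0$ for all $p\in D$. If, near $\bar p$, $\Gamma(p)$ is the minimum of $\varphi+\langle p,\cdot\rangle$ over a fixed compact set, with $\varphi$ continuous, then every supergradient at $\bar p$ is a convex combination of the minimizers for $p=\bar p$.

## 3 NONCOERCIVE MINIMIZATION PROBLEMS

Throughout this section, $P\subset\mathbb R^m$ is a nonempty polyhedron.

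**Definition 3.1.** *A polynomial is admissible on $P$ if it has degree at most three or is convex on $P$.*

We call these the cubic case and the convex case. Admissibility is preserved by adding an affine function and by shrinking $P$.

The first two lemmas are a form of the known Frank–Wolfe theorems [1, 2, 12, 16], and we claim no novelty for them. We prove them in the form needed later.

**Lemma 3.2.** *Let $P$ be pointed. Let $\chi$ be admissible on $P$, bounded below on each half-line in $P$, and nonnegative on $rbd\,P$. Then $O=\{y\in P:\chi(y)<0\}$ is bounded.*

**Proof.** The set $O$ is open in $aff\,P$. We show that it is convex, which is clear in the convex case.

In the cubic case, take distinct $y,y'\in O$. Their line meets $P$ in a segment or a half-line, whose endpoints lie in $rbd\,P$. Thus $\chi$ is not constant on the line, and in the case of a half-line it tends to $+\infty$ along it. Hence $\chi$ takes nonnegative values on both sides of $[y,y']$. If it also took one between $y$ and $y'$, its derivative along the line would have the successive signs $-,+,-,+$. This is impossible for a polynomial of degree at most two.

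If $O$ were unbounded, it would contain a half-line by (T4). On it $\chi$ is negative and bounded below, so $\chi$ is a negative constant on the whole line. But that line meets $rbd\,P$, a contradiction. □

**Lemma 3.3.** *If $\chi$ is admissible on $P$ and bounded below on each half-line in $P$, then its set of minimizers on $P$ is nonempty and is a finite union of polyhedra.*

**Proof.** For attainment, it suffices to treat each piece, so let $P$ be pointed. We use induction on $\dim P$, the case of a point being trivial. By induction, $\chi$ has a minimum $\mu$ on $rbd\,P$. By Lemma 3.2, $\{y\in P:\chi(y)<\mu\}$ is bounded. So $\chi$ has a minimum on $P$.

Now let $P$ be arbitrary, and normalize the minimum to $0$. For a face $\Phi$, let $Z_\Phi$ be the zero set of $\chi$ in $ri\,\Phi$. Then $\chi$ vanishes on the segment joining any two points of $Z_\Phi$. This is clear in the convex case. In the cubic case, the restriction of $\chi$ to their line has two double zeros. Thus $Z_\Phi$ is convex, and the polynomial $\chi$ vanishes on $aff\,Z_\Phi$. The set of minimizers is therefore $\bigcup_\Phi(\Phi\cap aff\,Z_\Phi)$. □

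**Lemma 3.4.** *Let $\chi$ be admissible and nonnegative on $P$, and let $\Lambda$ be linear. Suppose that $w_k\in P$, $\chi(w_k)\to0$ and $\Lambda w_k\to\tau$. Then*
$$Z=\{w\in P:\chi(w)=0,\ \Lambda w=\tau\}$$
*is a nonempty finite union of polyhedra, and $dist(w_k,Z)\to0$.*

**Proof.** Every polyhedron $P'\subset P$ that contains a subsequence of $\{w_k\}$ meets $Z$. Indeed, $\chi(w)+r$ is admissible on the polyhedron $\{(w,r):w\in P',\ \|\Lambda w-\tau\|_\infty\le r\}$, and its infimum there is $0$. This infimum is attained by Lemma 3.3. In particular $Z\ne\emptyset$, and the same lemma writes $Z$ as a finite union of nonempty polyhedra $Z_i$.

Suppose that a subsequence stays at a distance bounded away from zero from $Z$. By (T2), there is $\eta>0$ such that each of its terms violates some defining inequality of each $Z_i$ by at least $\eta$. Along a further subsequence, that inequality depends only on $i$. The points of $P$ violating these inequalities by at least $\eta$ form a polyhedron. It contains a subsequence and misses $Z$, a contradiction. □

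The next lemma uses Lemma 3.2 to reduce a global exact penalty to the classical argument with a Lipschitz constant and an error bound.

**Lemma 3.5.** *Let $\chi$ be admissible and bounded below on $P$. Let $s\in\mathcal A$ be nonnegative on $P$, and suppose that $\chi\ge0$ on $P_0=\{y\in P:s(y)=0\}$. Then $\chi+\lambda s\ge0$ on $P$ for all large $\lambda$.*

**Proof.** We may assume that $P$ is pointed, and we use induction on its dimension. If $P_0=\emptyset$, then $s$ has a positive minimum on $P$, and the claim follows. The claim is also clear when $P$ is a point.

In the remaining case, induction gives $\lambda_1\ge0$ with $\chi+\lambda_1s\ge0$ on $rbd\,P$. By Lemma 3.2, the set $O=\{y\in P:\chi(y)+\lambda_1s(y)<0\}$ is bounded. By (T2), each $y\in O$ is within distance $c\,s(y)$ of some $y'\in P_0$. All these points lie in one ball, on which $\chi$ has a Lipschitz constant $c'$. Hence
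$$\chi(y)\ge\chi(y')-cc's(y)\ge-cc's(y)\qquad(y\in O).$$
Any $\lambda\ge\max\{\lambda_1,cc'\}$ works. □

### 3.1 The application to linearly perturbed minimization

Fix a polynomial $\varphi$ admissible on $P$, and put

$$\theta(p)=\inf_{y\in P}\{\varphi(y)+\langle p,y\rangle\},\qquad D=D(\varphi,P)=\{p:\theta(p)>-\infty\}.\tag{1}$$

**Lemma 3.6.** *The set $D$ is a polyhedron.*

**Proof.** We may assume that $D\ne\emptyset$ and, after adding a linear function to $\varphi$, that $0\in D$. For $y\in P$ and $u\in P^\infty$, either $t\mapsto\varphi(y+tu)$ is affine or $\varphi(y+tu)/t\to+\infty$. Let $H$ be the set of pairs $(y,u)$ of the first kind. By Lemma 3.3,

$$p\in D\iff\langle\nabla\varphi(y)+p,u\rangle\ge0\ \text{ for all }(y,u)\in H.\tag{2}$$

We claim that $H$ is a finite union of products $\Phi\times R$, where $\Phi$ is a face of $P$ and $R$ is a polyhedron.

In the convex case, (T5) gives $H=P\times R$ with
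$$R=\{u\in P^\infty:\langle\nabla^2\varphi(y)u,u\rangle=0\text{ for all }y\in P\}.$$
These quadratic forms are positive semidefinite on the subspace parallel to $aff\,P$. So $R$ is the intersection of $P^\infty$ with a subspace.

In the cubic case, write
$$\varphi(y+tu)=\varphi(y)+t\langle\nabla\varphi(y),u\rangle+t^2c_2(y,u)+t^3c_3(u),$$
where $c_2$ is affine in $y$ and quadratic in $u$. We have $c_3\ge0$ on $P^\infty$. By Lemma 3.3, its zero set there is a finite union of polyhedra $R'$. For $u\in R'$, the affine function $c_2(\cdot,u)$ is nonnegative on $P$. If it vanishes at a point of $ri\,\Phi$, it therefore vanishes on $\Phi$. Choose $y_\Phi\in ri\,\Phi$ for each nonempty face. Then $H$ is the union of the sets
$$\Phi\times\{u\in R':c_2(y_\Phi,u)=0\}.$$
By Lemma 3.3, each second factor is a finite union of polyhedra. This proves the claim.

The inequality in (2) is linear in $u$. On a nonempty product $\Phi\times R$, it is thus equivalent to the conditions
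$$\langle p,u\rangle\ge\sup_{y\in\Phi}\langle-\nabla\varphi(y),u\rangle,$$
where $u$ runs over the finitely many points and directions generating $R$. The right-hand sides are finite because $0\in D$. □

**Lemma 3.7.** *Suppose that $D\ne\emptyset$. There is a closed set $G\subset P$ on which $\varphi$ is superlinear and which, for every $p\in D$, contains a minimizer of $\varphi+\langle p,\cdot\rangle$ on $P$.*

**Proof.** Let $p\in D$ and $\chi=\varphi+\langle p,\cdot\rangle$. Among the faces of the pieces of $P$, choose a face $\Phi$ of least dimension that contains a minimizer $y_p$ of $\chi$ on $P$. Then $rbd\,\Phi$ contains no minimizer, and $y_p\in ri\,\Phi$. Every line through $y_p$ in $aff\,\Phi$ meets $rbd\,\Phi$. On each such line, $\chi$ is therefore nonconstant and has a local minimum at $y_p$.

In the convex case, $\varphi$ is affine on none of these lines. By (T5), it is superlinear on $G_\Phi:=\Phi$.

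In the cubic case, the second derivative at $y_p$ along each such line is positive, since $ct^3$ has no local minimum when $c\ne0$. Let $G_\Phi$ be the set of $y\in\Phi$ at which $\nabla^2\varphi(y)$ is positive definite on the subspace parallel to $aff\,\Phi$. Then $y_p\in G_\Phi$. Fix $y_0\in G_\Phi$. For $y\in G_\Phi$ and $d=y-y_0$, Taylor's formula for a cubic gives
$$\varphi(y)=\varphi(y_0)+\langle\nabla\varphi(y_0),d\rangle+\tfrac13\langle\nabla^2\varphi(y_0)d,d\rangle+\tfrac16\langle\nabla^2\varphi(y)d,d\rangle.$$
The last term is nonnegative, so $\varphi$ grows at least quadratically on $G_\Phi$.

Only finitely many faces $\Phi$ occur as $p$ varies. Let $G$ be the union of the closures of the corresponding sets $G_\Phi$. □

It follows that

$$\Gamma(p)=\min_{y\in G}\{\varphi(y)+\langle p,y\rangle\}\tag{3}$$

is finite and concave on $\mathbb R^m$, and that $\Gamma=\theta$ on $D$. For $p$ in a bounded set, the minimum may be taken over a fixed compact subset of $G$.

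The next proof is a facial reduction, in the spirit of [5].

**Proposition 3.8.** *Let $A\subset\mathcal A$ be a polyhedron. Suppose that $a_k\in\mathcal A$, $\nabla a_k\in D$, $dist(a_k,A)\to0$ and*
$$\liminf_k\,(\varphi+a_k)(y)\ge0\quad\text{for every }y\in P.$$
*Then $\varphi+a\ge0$ on $P$ for some $a\in A$.*

**Proof.** By Lemma 3.6 and (T2), $A'=\{a\in A:\nabla a\in D\}$ is a nonempty polyhedron and $dist(a_k,A')\to0$. We may therefore assume that $a_k\in A'$.

We prove by induction on dimension that, for each face $\Phi$ of $P$, some $a\in A'$ satisfies $\varphi+a\ge0$ on $\Phi$. This is trivial for the empty face. For $\Phi\ne\emptyset$, let $\Lambda$ be the linear map that restricts affine functions to $aff\,\Phi$.

If $\{\Lambda a_k\}$ has a cluster point, that point lies in the closed set $\Lambda A'$. Any preimage of it in $A'$ works.

Otherwise $\|\Lambda a_k\|\to\infty$. By (T1), a subsequence of $\Lambda a_k/\|\Lambda a_k\|$ converges to $\Lambda s\neq0$ for some $s\in(A')^\infty$. Dividing $(\varphi+a_k)(y)$ by $\|\Lambda a_k\|$ shows that $s\ge0$ on $\Phi$. Thus $\Phi'=\{y\in\Phi:s(y)=0\}$ is a proper, possibly empty, face of $\Phi$.

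By induction, some $a\in A'$ satisfies $\varphi+a\ge0$ on $\Phi'$. Since $\nabla a\in D$, the function $\varphi+a$ is bounded below on $\Phi$. Lemma 3.5 gives $\lambda\ge0$ with $\varphi+a+\lambda s\ge0$ on $\Phi$, and $a+\lambda s\in A'$. □

We now let the perturbation depend on the point, and first solve a convexified problem. For affine $\varphi$ on an orthant, this is Cottle's theorem that a feasible monotone linear complementarity problem is solvable [7]. Solving a monotone problem by Fenchel duality is an idea of Simons and Zălinescu [20]. Here Lemma 3.7 and Proposition 3.8 remove the need for an interior point condition.

**Proposition 3.9.** *Let $M$ be positive semidefinite on $\mathbb R^m$. Let $b\in\mathbb R^m$ be such that $X=\{x\in P:Mx+b\in D\}$ is nonempty. Then there are $\bar x\in\mathbb R^m$ with $\bar p:=M\bar x+b\in D$, and a convex combination $\bar y=\sum_i\lambda_iy_i$ of minimizers of $\varphi+\langle\bar p,\cdot\rangle$ on $P$, such that*

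$$\langle p-\bar p,\bar x-\bar y\rangle\ge0\quad\text{for all }p\in D.\tag{4}$$

**Proof.** Write $p(x)=Mx+b$. The set $X$ is a polyhedron by Lemma 3.6. Put
$$E=\{a\in\mathcal A:\varphi+a\ge0\text{ on }P\},\qquad\psi(x)=\sup_{a\in E}(-a(x)).$$
The set $E$ is nonempty and convex. The function $\psi$ is convex, and it is finite on $P$ because $\psi\le\varphi$ there. For $x\in X$, the function $\langle p(x),\cdot\rangle-\theta(p(x))$ belongs to $E$. Hence
$$\psi(x)+\langle p(x),x\rangle-\Gamma(p(x))\ge0\qquad(x\in X).$$

Apply (T6) on $\mathbb R^m\times\mathbb R^m$. Let $h_1(x,q)$ equal $\psi(x)$ when $x\in X$ and $q=p(x)$, and $+\infty$ otherwise. Let $h_2(x,q)=\langle p(x),x\rangle-\Gamma(q)$. The resulting minorant has the form $\ell_1(x)-\ell_2(q)$ with $\ell_1,\ell_2$ affine. After adding the same constant to both, we have

$$\ell_1(x)\le\langle p(x),x\rangle\ \text{ on }\mathbb R^m,\qquad\ell_2\ge\Gamma\ \text{ on }\mathbb R^m,\qquad\psi\ge r\ \text{ on }X,\tag{5}$$

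where $r(x)=\ell_2(p(x))-\ell_1(x)$.

The set $A=\{a\in\mathcal A:a+r\le0\text{ on }X\}$ is a polyhedron, since $X$ is finitely generated. We claim that $dist(A,E)=0$. If not, separate these two sets strongly. Since $A+r$ is a cone, we obtain a linear functional $\mu$ on $\mathcal A$ such that
$$\mu(s)\ge0\ \text{ whenever }s\ge0\text{ on }X,\qquad\inf_{a\in E}\mu(a+r)>0.$$
Fix $x_0\in X$. The numbers $(a+r)(x_0)$, $a\in E$, are bounded below. So both properties persist if we add to $\mu$ a small positive multiple of evaluation at $x_0$. We may thus assume that $\mu(1)>0$, and then that $\mu(1)=1$. Now $\mu$ is evaluation at some point $z$. The first property gives $z\in X$, and the second gives $\psi(z)<r(z)$. This contradicts (5) and proves the claim.

Proposition 3.8 now yields $a\in A\cap E$. By (T3), there are affine functions $s_1$ and $s_2$, nonnegative on $P$ and on $D$ respectively, with $-(a+r)(x)=s_1(x)+s_2(p(x))$ for all $x$. That is,
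$$\ell_1(x)=(a+s_1)(x)+(\ell_2+s_2)(p(x)).$$
Define $\bar p,\alpha,\bar x,\gamma$ by
$$a+s_1=\langle\bar p,\cdot\rangle-\alpha,\qquad\ell_2+s_2=\langle\cdot,\bar x\rangle+\gamma.$$
The first function belongs to $E$, so $\bar p\in D$ and $\Gamma(\bar p)=\theta(\bar p)\ge\alpha$. The second majorizes $\Gamma$ on $D$. The first inequality in (5) becomes
$$\langle p(x)-\bar p,x-\bar x\rangle\ \ge\ \langle\bar p,\bar x\rangle+\gamma-\alpha\ \ge\ \Gamma(\bar p)-\alpha\ \ge\ 0\qquad(x\in\mathbb R^m).$$

Take $x=\bar x+td$ with $d$ arbitrary, divide by $t>0$ and let $t\to0$. This gives $p(\bar x)=\bar p$. Taking $x=\bar x$ gives $\Gamma(\bar p)=\langle\bar p,\bar x\rangle+\gamma$. Hence $\bar p$ maximizes $\Gamma-\langle\cdot,\bar x\rangle$ on $D$.

By (T7), inequality (4) holds for a convex combination $\bar y$ of minimizers in (3) with $p=\bar p$. These are also minimizers on $P$, because $\Gamma(\bar p)=\theta(\bar p)$. □

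**Theorem 3.10.** *Let $\varphi$ be admissible on $P$, let $Q\subset P$ be a polyhedron, let $M$ be positive semidefinite on $\mathbb R^m$, and let $T$ be linear. Suppose that*
$$w_k\in Q,\qquad b_k\to b,\qquad Tw_k\to\tau,\qquad p_k:=Mw_k+b_k\in D,$$
*and that, for some real $c\ge0$,*

$$\liminf_k\{\varphi(y)-\varphi(w_k)+\langle p_k,y-w_k\rangle\}\ge c\quad\text{for every }y\in P.\tag{6}$$

*Then $c=0$, and there is $w\in Q$ with $Tw=\tau$ that minimizes $\varphi+\langle Mw+b,\cdot\rangle$ on $P$.*

**Proof.** Put $a_k(y)=\langle p_k,y-w_k\rangle-\varphi(w_k)$, so that the expression in (6) is $(\varphi+a_k)(y)$. The polyhedron $B=D-M(P)$ contains every $b_k$, and hence contains $b$.

*Step 1.* We show that, although $\{w_k\}$ may be unbounded,

$$\liminf_k\langle b_k-b,w_k\rangle\ge0.\tag{7}$$

Given $e\in B$, choose $y\in P$ with $p:=My+e\in D$. Since $M$ is positive semidefinite,
$$\begin{aligned}(\varphi+a_k)(y)&\le\varphi(y)-\varphi(w_k)+\langle My+b_k,y-w_k\rangle\\&\le\varphi(y)+\langle p,y\rangle-\theta(p)+\langle b_k-e,y\rangle+\langle e-b_k,w_k\rangle.\end{aligned}$$
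By (6), the sequence $\langle e-b_k,w_k\rangle$ is bounded below.

Choose $\rho>0$ so small that the constraints of $B$ inactive at $b$ hold whenever $\|e-b\|_\infty\le\rho$. Let $B_0=\{e\in B:\|e-b\|_\infty\le\rho\}$. Applying the preceding bound at the vertices of this polytope, we find $\beta\ge0$ such that $\langle e-b_k,w_k\rangle\ge-\beta$ for all $e\in B_0$ and all $k$.

Put $\delta_k=\|b_k-b\|_\infty/\rho$, so that $\delta_k\to0$. If $0<\delta_k<1$, the point $e=b+(b_k-b)/\delta_k$ lies in $B_0$. Therefore
$$\langle b_k-b,w_k\rangle\ge-\beta\delta_k/(1-\delta_k).$$
This also holds if $\delta_k=0$, and (7) follows.

*Step 2.* Since $b\in B$, Proposition 3.9 provides $\bar x$, $\bar p$ and $\bar y=\sum_i\lambda_iy_i$. Let $\chi=\varphi+\langle\bar p,\cdot\rangle-\theta(\bar p)$. Then $\chi\ge0$ on $P$ and $\chi(y_i)=0$. Using $p_k-\bar p=M(w_k-\bar x)+b_k-b$, we obtain
$$\begin{aligned}-\sum_i\lambda_i(\varphi+a_k)(y_i)&=\chi(w_k)+\langle p_k-\bar p,w_k-\bar y\rangle\\&=\chi(w_k)+\langle p_k-\bar p,\bar x-\bar y\rangle+\langle M(w_k-\bar x),w_k-\bar x\rangle+\langle b_k-b,w_k-\bar x\rangle.\end{aligned}$$
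By (6), the upper limit of this quantity is at most $-c$. In the last line, the first three terms are nonnegative, the second by (4). The fourth has a nonnegative lower limit by (7). Hence $c=0$ and all four terms tend to zero.

The matrix $M_s=M+M^t$ is symmetric and positive semidefinite, so $\|M_sd\|^2\le\|M_s\|\langle M_sd,d\rangle$ for all $d$. We conclude that

$$\chi(w_k)\to0,\qquad M_sw_k\to M_s\bar x,\qquad\langle p_k-\bar p,w_k-\bar x\rangle\to0.\tag{8}$$

*Step 3.* Apply Lemma 3.4 on $Q$ to the set
$$Z=\{z\in Q:\chi(z)=0,\ M_sz=M_s\bar x,\ Tz=\tau\}.$$
After passing to a subsequence, we obtain a polyhedron $Z_0\subset Z$ and points $z_k\in Z_0$ with $w_k-z_k\to0$.

Put $\kappa=\langle\bar p,\bar x\rangle-\theta(\bar p)$. By (8),
$$a_k(\bar x)=\kappa-\chi(w_k)-\langle p_k-\bar p,w_k-\bar x\rangle\to\kappa.$$
For $z\in Z_0$, let $a^z(y)=\langle Mz+b,y-z\rangle-\varphi(z)$. The same calculation gives
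$$a^z(\bar x)=\kappa-\chi(z)-\langle M(z-\bar x),z-\bar x\rangle=\kappa.$$
Thus $a^z=\kappa+\langle Mz+b,\cdot-\bar x\rangle$ depends affinely on $z\in Z_0$, and $A=\{a^z:z\in Z_0\}$ is a polyhedron.

Both the gradient of $a_k-a^{z_k}$ and its value at $\bar x$ tend to zero. So $dist(a_k,A)\to0$. Proposition 3.8 gives $w\in Z_0$ with $\varphi+a^w\ge0$ on $P$, which is the assertion. □

## 4 NONCOERCIVE EQUILIBRIUM PROBLEMS

Write $K_r=\{x\in K:\|x\|\le r\}$, and consider the following assumption.

**(f2)** $EP(f,K_k)$ has a solution for infinitely many $k\in\mathbb N$.

It is necessary for the solvability of $EP(f,K)$. It follows from (f0) and (f1) by the next lemma, applied to the sets $L(y)\cap K_k$, $y\in K_k$.

**Lemma 4.1** (Ky Fan [10]). *Let $\emptyset\neq Y\subset\mathbb R^n$, and let $C(y)\subset\mathbb R^n$, $y\in Y$, be closed sets, one of which is compact. If $co\,Y'\subset\bigcup_{y\in Y'}C(y)$ for every finite $Y'\subset Y$, then these sets have a common point.*

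We now define the sets that take over the role of compact sets.

**Definition 4.2.** *Suppose that, after a linear change of coordinates, $K=C\times P$, where $C\subset\mathbb R^l$ is closed and $P\subset\mathbb R^m$ is a polyhedron. Either $l$ or $m$ may be zero. Consider the following data:*

1. *a polyhedron $Q\subset P$, a linear map $T:\mathbb R^m\to\mathbb R^j$ and a compact set $N\subset C\times\mathbb R^j$;*
2. *a polynomial $\varphi$ admissible on $P$, a matrix $M$ positive semidefinite on $\ker T$, and a continuous map $b:N\to\mathbb R^m$;*
3. *a function $g:N\times C\to\mathbb R$, usc in its first argument, with $g((v,\tau),v)=0$ for all $(v,\tau)\in N$.*

*For $x=(v,w)$, write $\pi x=(v,Tw)$ and, when $\pi x\in N$, $p(x)=Mw+b(\pi x)$. The set*
$$\Omega=\{x=(v,w):w\in Q,\ \pi x\in N,\ p(x)\in D(\varphi,P)\}$$
*is a Frank–Wolfe cell of $EP(f,K)$, or simply a cell, if*

$$f(x,y)=g(\pi x,v')+\varphi(w')-\varphi(w)+\langle p(x),w'-w\rangle\tag{9}$$

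*for all $x=(v,w)\in\Omega$ and $y=(v',w')\in K$.*

The condition $p(x)\in D(\varphi,P)$ says that (9) is bounded below in $w'$. No convexity, monotonicity or algebraic form is required of $g$ and $b$. Nothing is required of $f(x,\cdot)$ when $x\notin\Omega$. Under (f0), every compact subset of $K$ on which $f(x,x)=0$ is a cell, with $m=0$.

**Theorem 4.3.** *Let $\Omega$ be a cell of $EP(f,K)$. Suppose that $x_k\in\Omega$ and $\liminf_kf(x_k,y)\ge0$ for every $y\in K$. Then $\Omega$ contains a solution of $EP(f,K)$. Moreover, every cluster point of $\{\pi x_k\}$ equals $\pi x$ for some solution $x\in\Omega$.*

**Proof.** We first make $M$ positive semidefinite on $\mathbb R^m$. Let $\Pi$ be the orthogonal projection onto $\ker T$, and put $M'=M\Pi-\Pi M^t(I-\Pi)$. Then
$$\langle M'w,w\rangle=\langle M\Pi w,\Pi w\rangle\ge0.$$
The matrix $M-M'$ vanishes on $\ker T$, so it equals $\Lambda T$ for a linear map $\Lambda$. Replacing $M$ by $M'$ and $b(v,\tau)$ by $b(v,\tau)+\Lambda\tau$ leaves $p(x)$ unchanged.

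Write $x_k=(v_k,w_k)$. Since $N$ is compact, $\{\pi x_k\}$ has cluster points. Let $z=(v,\tau)$ be one of them, and pass to a subsequence converging to it. Then $b(\pi x_k)\to b(z)$ and $Tw_k\to\tau$. By (9) and upper semi-continuity,
$$\liminf_k\{\varphi(w')-\varphi(w_k)+\langle p(x_k),w'-w_k\rangle\}\ge-g(z,v')\qquad(v'\in C,\ w'\in P).$$

If $g(z,v')<0$ for some $v'$, then (6) would hold with $c>0$, which Theorem 3.10 excludes. Hence $g(z,\cdot)\ge0$ on $C$.

Taking $v'=v$ gives (6) with $c=0$. So there is $w\in Q$ with $Tw=\tau$ that minimizes $\varphi+\langle Mw+b(z),\cdot\rangle$ on $P$. The point $x=(v,w)$ satisfies $\pi x=z$ and $p(x)\in D(\varphi,P)$. It belongs to $\Omega$, and (9) gives $f(x,\cdot)\ge0$ on $K$. □

To state the main result, put
$$L_r=\{x\in K:\|x\|>r,\ f(x,y)\ge0\text{ for all }y\in K_r\}.$$
If $K$ is convex, let $K_F$ be the set of $x\in K$ such that $f(x,\cdot)$ is pseudo-convex and $f(x,y)\le0$ for some $y\in K$ with $\|y\|<\|x\|$. Otherwise let $K_F=\emptyset$. Our recession assumption is the following.

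**(W)** For every $u\in RE(f)\setminus\{0\}$, there are an open cone $U\ni u$ and $r>0$ such that $(U\cap L_r)\setminus K_F$ is covered by finitely many cells.

The cells may have different data and use different coordinates.

**Theorem 4.4.** *Let $K\subset\mathbb R^n$ be nonempty and closed, and assume (f0) and (W). Then $EP(f,K)$ has a solution if and only if (f2) holds. In particular, it has a solution if (f1) holds.*

**Proof.** Only the sufficiency of (f2) needs proof. Let $x_k$ solve $EP(f,K_k)$ for $k$ in an infinite subset of $\mathbb N$. For each $y\in K$, we have $x_k\in L(y)$ for all large $k$. By (f0), any cluster point of $\{x_k\}$ is a solution.

We may therefore assume that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u$. Then $u\in RE(f)\setminus\{0\}$. Take $U$ and $r$ from (W). For all large $k$, we have $x_k\in U\cap L_r$.

If some $x_k$ belongs to $K_F$, we argue as in [15, 21]. Choose $y\in K$ with $\|y\|<\|x_k\|\le k$ and $f(x_k,y)\le0$. Given $y'\in K$, the point $y_t=ty+(1-t)y'$ lies in $K_k$ for $t<1$ close to $1$. So $f(x_k,y_t)\ge0\ge f(x_k,y)$, and pseudo-convexity gives $f(x_k,y')\ge f(x_k,y_t)\ge0$. Thus $x_k$ is a solution.

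Otherwise one cell contains a subsequence of $\{x_k\}$, and Theorem 4.3 gives a solution. □

Theorem 4.4 contains (S1). If $RE(f)=\{0\}$, then (W) is vacuous. The solution set is then compact, since it is closed and its recession set lies in $RE(f)$. In the same way, the theorem contains [9, Theorem 2] for problems in $\mathbb R^n$ satisfying (f0).

It also contains (S2). Under (f1') and (F), the set $K\setminus K_F$ is bounded, so (W) holds with no cells. The next example shows that the extension is strict even when (f1) holds.

**Example 4.5.** Let $K=\mathbb R^2_+$ and $f(x,y)=y_1(y_2-x_2)$. Assumption (f0) is clear. Assumption (f1) holds because $f(x,y)<0$ forces $y_2<x_2$.

Here $RE(f)$ is the half-line $Q=\mathbb R_+\times\{0\}$. Testing with $y=(1,0)$ gives $L_1\subset Q$. The set $Q$ is a cell, with $l=0$, $\varphi(y)=y_1y_2$ and $T,M,b,g$ all zero. So Theorem 4.4 applies.

The solution set is $Q$, so no condition that forces a bounded solution set can hold. Nor does (S2) apply. Indeed, $f(x,\cdot)$ is quasi-convex for no $x$: it vanishes at $(1,x_2)$ and $(0,x_2+1)$, and equals $1/4$ at their midpoint.

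**Example 4.6.** Let $K=\mathbb R_+$ and $f(x,y)=y(x-y)$. Then (f0) and (f1) hold, and (F) holds with $y=0$. There is no solution. So the assumption on the points outside $K_F$ cannot be replaced by (F) alone. This $f$ has the form (9) with $\varphi(y)=-y^2$ and $M=1$. Hence the condition $p(x)\in D(\varphi,P)$ cannot be removed from Definition 4.2.

When (9) holds on all of $K$, Theorem 4.3 characterizes solvability without (f1) or (f2). We state the case $l=0$.

**Theorem 4.7.** *Let $K\subset\mathbb R^n$ be a nonempty polyhedron and let $\varphi$ be admissible on $K$. Let $T:\mathbb R^n\to\mathbb R^j$ be linear, let $b:\mathbb R^j\to\mathbb R^n$ be continuous, and let $M$ be positive semidefinite on $\ker T$. For*
$$f(x,y)=\varphi(y)-\varphi(x)+\langle Mx+b(Tx),y-x\rangle,$$
*the following statements are equivalent.*

(a) *$EP(f,K)$ has a solution.*

(b) *There are $x_k\in K$ such that $\{Tx_k\}$ is bounded and $\inf_{y\in K}f(x_k,y)\to0$.*

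(c) *There are $x_k\in K$ such that $\{Tx_k\}$ is bounded, each $f(x_k,\cdot)$ is bounded below on $K$, and $\liminf_kf(x_k,y)\ge0$ for every $y\in K$.*

**Proof.** A constant sequence shows that (a) implies (b). Discarding finitely many terms shows that (b) implies (c). Under (c), the sequence lies in the cell given by $l=0$, $g=0$, $Q=P=K$ and a closed ball $N$ containing $\{Tx_k\}$. Theorem 4.3 then gives (a). □

**Corollary 4.8.** *Let $K$ be a nonempty polyhedron, let $\varphi$ be admissible on $K$, and let $M$ be positive semidefinite on the linear span of $K^\infty$. For $f(x,y)=\varphi(y)-\varphi(x)+\langle Mx,y-x\rangle$,*
$$EP(f,K)\text{ has a solution}\iff\sup_{x\in K}\inf_{y\in K}f(x,y)=0.$$

**Proof.** Let $T$ be the orthogonal projection onto $(K^\infty)^\perp$. It is bounded on $K$ by (T1). Since $f(x,x)=0$, the right-hand condition is statement (b) of Theorem 4.7 with the map $b$ equal to zero. □

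The assumption on $M$ cannot be omitted, even for quadratic $\varphi$.

**Example 4.9.** Let $K=\mathbb R^3_+\times\mathbb R$ and
$$\varphi(y)=\tfrac12\|y\|^2+y_1(y_2+y_3)-y_3,\qquad Mx=-(x_1,\ x_1-x_4,\ x_3,\ 0).$$
Write $\chi_x=\varphi+\langle Mx,\cdot\rangle$, so that $f(x,y)=\chi_x(y)-\chi_x(x)$. With $\eta=\|(y_2,y_3)\|$ and $\sigma=\|(x_1-x_4,1+x_3)\|$, we have

$$\chi_x(y)\ge\tfrac12(y_1+\eta)^2-x_1y_1-\sigma\eta\qquad(y\in K).\tag{10}$$

For $x=(k,0,0,1/k)$ with $k\ge1$, we have $\sigma\le k$. So (10) gives $\chi_x\ge-k^2/2$ on $K$, while $\chi_x(x)=-k^2/2+1/(2k^2)$. Hence $\sup_x\inf_yf(x,y)=0$.

Suppose that $x$ is a solution, so that it minimizes $\chi_x$ on $K$. The optimality conditions in $y_4$ and $y_3$ give $x_4=0$ and $x_1\ge1$. Then $\sigma>x_1>0$, and (10) yields
$$\chi_x(x)\ge-\tfrac12\sigma^2+(\sigma-x_1)x_1>-\tfrac12\sigma^2=\chi_x(0,x_1,1+x_3,0).$$
This is a contradiction.

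We finish with the Saddle Point Problem. Let $P_1\subset\mathbb R^{n_1}$ and $P_2\subset\mathbb R^{n_2}$ be nonempty polyhedra. Let $S$ be an $n_2\times n_1$ matrix, and let

$$\mathcal L(x,y)=\varphi_1(x)-\varphi_2(y)-\langle y,Sx\rangle.\tag{11}$$

A saddle point is a pair $(\bar x,\bar y)\in P_1\times P_2$ with $\mathcal L(\bar x,y)\le\mathcal L(\bar x,\bar y)\le\mathcal L(x,\bar y)$ for all $(x,y)\in P_1\times P_2$.

**Corollary 4.10.** *Let $\varphi_1,\varphi_2$ be polynomials. Suppose that both have degree at most three, or that they are convex on $P_1$ and $P_2$ respectively. Then the Lagrangian (11) has a saddle point if and only if*
$$\inf_{x\in P_1}\sup_{y\in P_2}\mathcal L(x,y)=\sup_{y\in P_2}\inf_{x\in P_1}\mathcal L(x,y)\in\mathbb R.$$

**Proof.** If there is a saddle point, both sides equal $\mathcal L(\bar x,\bar y)$. For the converse, let $K=P_1\times P_2$ and
$$f((x,y),(x',y'))=\mathcal L(x',y)-\mathcal L(x,y').$$
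The solutions of $EP(f,K)$ are exactly the saddle points. This $f$ has the form in Corollary 4.8, with the admissible polynomial $\varphi(x,y)=\varphi_1(x)+\varphi_2(y)$ and the skew-symmetric map $M(x,y)=(-S^ty,Sx)$. Its sup-inf value is $\sup_y\inf_x\mathcal L-\inf_x\sup_y\mathcal L=0$, so Corollary 4.8 applies. □

For quadratic forms $\varphi_1,\varphi_2$ this is (S3), which was not used in the proof.

**Remark 4.11.** Degree three cannot be replaced by degree four in Corollary 4.10. Take $P_1=\mathbb R^2$, $P_2=\{0\}$, $\varphi_2=0$ and the classical polynomial $\varphi_1(x)=x_1^2+(x_1x_2-1)^2$. Both minimax values are $0$, and this infimum of $\varphi_1$ is not attained.

Nor can the bilinear coupling be replaced by a cubic one. For $\mathcal L(x,y)=x+yx^2$ on $\mathbb R\times\mathbb R_+$, both minimax values are $0$. However, $\inf_x\mathcal L(x,y)<0$ for every $y\ge0$, so there is no saddle point.
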